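\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\def\real{\mathbb{R}}
\def\cS{\mathcal{S}}
\def\cC{\mathcal{C}}
\def\oa{\overline{\alpha}}
\def\rad{\mathop{\rm rad}\nolimits}
\title{Attainability of the two non-regular large deviation bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Hayashi extended Bahadur's slope to non-regular families in two ways, one for interval estimation and one for point estimation, and bounded each from above by limits of relative R\'enyi entropies. We prove that both bounds are equalities in every family satisfying the assumption of his theorem on point estimation. More generally, for any family of finite Hellinger doubling dimension and any bounded continuous $\real^d$-valued parameter, we find the optimal slope of an exponential error bound that holds for all sample sizes and all small error bars at once. It is given by R\'enyi entropies of $d+1$ distributions, and the number $d+1$ cannot be lowered. We also show that Hayashi's two slopes agree exactly when the limit of the R\'enyi entropy is stationary at $s=1/2$.
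\end{abstract}

\section{Introduction}\label{s1}
In a regular family, the probability that an efficient estimator errs by $\epsilon$ is roughly $e^{-nJ_\theta\epsilon^2/2}$, where $J_\theta$ is the Fisher information \cite{Ba}. When the support moves with the parameter, $\epsilon^2$ is replaced by another function $g(\epsilon)$, and it is no longer clear what the best coefficient of $ng(\epsilon)$ is. Hayashi \cite{H06} observed that the question has two versions. If the estimator may depend on $\epsilon$, as in interval estimation, the answer is a slope $\alpha_1(\theta)$. If it may not, as in point estimation, the answer is a slope $\alpha_2(\theta)$. He gave upper bounds $\oa_1(\theta)$ and $\oa_2(\theta)$ for general families. Their attainability was shown only for particular families, by means of likelihood estimators and extreme order statistics \cite{H06,H02}.

In this paper we show that the two bounds are always attained. No shape condition on the density and no location structure is needed. Moreover, they are attained in a stronger sense than the definitions ask. The definitions let $n\to\infty$ first and $\epsilon\to0$ afterwards. We construct one estimator whose error probability is at most $Ce^{-ang(\epsilon)}$ for all $n$ and all small $\epsilon$, for every $a<\oa_2(\theta)$. It is therefore also optimal in the whole moderate deviation zone $\epsilon\to0$, $ng(\epsilon)\to\infty$. The result extends to vector parameters and allows nuisance parameters. For vector parameters, testing between two hypotheses no longer gives the right constant.

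Bounds of the form $Ce^{-ang(\epsilon)}$ with some $a>0$ are classical \cite{LC,Bi,IH}; see also \cite{GS}. These works do not identify the best $a$. Sharp exponents are known for a loss fixed in advance. Sievers \cite{Si} and Kester and Kallenberg \cite{KK} treat location families, Puhalskii and Spokoiny \cite{PS} treat experiments obeying a large deviation principle, and van Parys and Zwart \cite{PZ} treat means of heavy-tailed laws. Such results correspond to the interval version, since the estimator is tuned to one error bar. For finitely many hypotheses, Mishra, Nussbaum and Wilde \cite{MNW} and Park and Lee \cite{PL} express optimal exponents by R\'enyi entropies of several distributions. The sharp moderate deviation bounds of Ermakov \cite{E12,E25} assume finite Fisher information.

Section \ref{s2} recalls Hayashi's bounds. Section \ref{s3} states our three main theorems, and Section \ref{s4} constructs the estimators and proves the theorems. In Section \ref{s5} we evaluate the optimal slopes in location shift families and compare them with the slopes of the known estimators.

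\section{Hayashi's theory}\label{s2}
Throughout, all densities are taken with respect to one $\sigma$-finite measure on $\Omega$, and the data $\omega_1,\dots,\omega_n$ are i.i.d. We fix a continuous increasing bijection $g$ of $[0,\infty)$ such that $g(y\epsilon)/g(\epsilon)\to y^\kappa$ as $\epsilon\to+0$ for all $y>0$, where $\kappa>0$. Only the behaviour of $g$ near $0$ matters. By monotonicity,
\begin{align}
\epsilon_k\to+0,\quad \epsilon_k'/\epsilon_k\to y\in[0,\infty)
\quad\Longrightarrow\quad g(\epsilon'_k)/g(\epsilon_k)\to y^\kappa. \label{rv}
\end{align}

Let $\Theta$ be an open interval. For an estimator $\vec T=\{T_n\}$, put
\begin{align*}
\beta(\vec T,\theta,\epsilon)&:=\liminf_{n\to\infty}\frac{-1}{n}\log p_\theta^n\{|T_n-\theta|\ge\epsilon\},\\
\alpha_1(\theta)&:=\limsup_{\epsilon\to+0}\frac1{g(\epsilon)}\sup_{\vec T}\inf_{|\theta'-\theta|\le\epsilon}\beta(\vec T,\theta',\epsilon),\\
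\alpha_2(\theta)&:=\sup_{\vec T}\liminf_{\epsilon\to+0}\frac1{g(\epsilon)}\inf_{|\theta'-\theta|\le\epsilon}\beta(\vec T,\theta',\epsilon).
\end{align*}
In \cite{H06} the error event is printed with a strict inequality. It has to be read as above, since otherwise $T_n\equiv\theta$ makes both slopes infinite.

The relative R\'enyi entropy is $I^s(p\|q):=-\log\int p^sq^{1-s}$. Consider the following condition.
\begin{quote}
(H) For each $s\in(0,1)$, the finite limit
$I^s_{g,\theta}:=\lim_{\epsilon\to+0}I^s(p_{\theta-\epsilon/2}\|p_{\theta+\epsilon/2})/g(\epsilon)$
exists uniformly for $\theta$ in compact subsets of $\Theta$.
\end{quote}
With $N(s):=\bigl(s^{\frac1{\kappa-1}}+(1-s)^{\frac1{\kappa-1}}\bigr)^{\kappa-1}$, define
\begin{align}
\oa_1(\theta):=2^\kappa\sup_{0<s<1}I^s_{g,\theta},\qquad
\oa_2(\theta):=\begin{cases}
\sup_{0<s<1}\frac{N(s)}{s(1-s)}I^s_{g,\theta}&\kappa<1,\\[2pt]
2I^{1/2}_{g,\theta}&\kappa=1,\\[2pt]
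\inf_{0<s<1}\frac{N(s)}{s(1-s)}I^s_{g,\theta}&\kappa>1.
\end{cases}\label{bars}
\end{align}
When (H) holds and the convergence is also uniform in $s$, Theorems 1 and 2 of \cite{H06} give $\alpha_j(\theta)\le\oa_j(\theta)$ for $j=1,2$. Theorem 3 there says that $\oa_1(\theta)=\oa_2(\theta)$ is equivalent to the pair of equations
\begin{align}
\oa_1(\theta)=2^\kappa I^{1/2}_{g,\theta},\qquad \oa_2(\theta)=2^\kappa I^{1/2}_{g,\theta},\label{pair}
\end{align}
and that the first suffices when $\kappa\le1$. Theorem 4 there gives $\alpha_1=\oa_1$ for shifts of a log-concave or decreasing density.

\section{Exact bounds}\label{s3}
We begin with a more general setting. Let $\{p_\theta\,|\,\theta\in\Theta\}$ be any family of distinct densities. Give $\Theta$ the Hellinger metric $H(\theta,\theta'):=H(p_\theta,p_{\theta'})$, where $H(p,q):=\|\sqrt p-\sqrt q\|_2$. We estimate $\psi(\theta)\in\real^d$ and measure the error in an arbitrary norm $\|\cdot\|$. Our only assumption is the following.
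\begin{quote}
(D) There is $M$ such that every ball of radius $2r$ in $\Theta$ is covered by $M$ balls of radius $r$. The map $\psi$ is bounded and continuous.
\end{quote}

We say that an estimator has \emph{uniform slope} $a\ge0$ at $\theta$ if, for some $C,\delta>0$,
\begin{align}
p^n_{\theta'}\{\|T_n-\psi(\theta')\|\ge\epsilon\}\le Ce^{-ang(\epsilon)}
\quad\text{for all } n\ge1,\ 0<\epsilon\le\delta,\ H(\theta',\theta)\le\delta. \label{U}
\end{align}
Let $\alpha_2^*(\theta)$ be the supremum of the uniform slopes at $\theta$ of all estimators. Let $\alpha_1^*(\theta)$ be the same supremum when $T_n$ may depend on $\epsilon$. Besides holding for every $n$, (\ref{U}) concerns a fixed neighbourhood of $\theta$. It thus excludes rules that always stay next to $\theta$, which the shrinking window of Section \ref{s2} admits.

Let $\cS:=\{s\in(0,1)^{d+1}\,|\,\sum_is_i=1\}$, with indices $i=0,\dots,d$, and put
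\[
I^s(p_0,\dots,p_d):=-\log\int\prod_ip_i^{s_i}.
\]
By H\"older's inequality this is nonnegative and concave in $s$. A \emph{tangent} at $\theta$ is a pair of a tuple $u=(u_0,\dots,u_d)$ of points of $\real^d$ and a function $I:\cS\to[0,\infty)$ such that
\begin{align}
\frac{\psi(\theta_{i,k})-b_k}{\epsilon_k}\to u_i,\qquad
\frac{I^s(p_{\theta_{0,k}},\dots,p_{\theta_{d,k}})}{g(\epsilon_k)}\to I(s)\quad(s\in\cS)\label{tan}
\end{align}
for some sequences $\theta_{i,k}\to\theta$, $\epsilon_k\to+0$ and $b_k\in\real^d$. We attach to it the closed convex set
\[
\cC(I):=\{x\in[0,\infty)^{d+1}\,|\,s\cdot x\ge I(s)\text{ for all }s\in\cS\}.
\]
Define $\gamma_2(\theta)\in[0,\infty]$ as the supremum of the numbers $a\ge0$ such that, for every tangent $(u,I)$ at $\theta$ and every $x\in\cC(I)$,
\begin{align}
\text{there is }t\in\real^d\text{ with }a\|t-u_i\|^\kappa\le x_i\text{ for all }i.\label{meet}
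\end{align}
Define $\gamma_1(\theta)$ in the same way, but using only the vectors $x\in\cC(I)$ whose coordinates are all equal. Clearly $\gamma_2\le\gamma_1$. With $\rad(u):=\min_t\max_i\|t-u_i\|$, we have
\begin{align}
\gamma_1(\theta)&=\inf_{(u,I)}\frac{\sup_sI(s)}{\rad(u)^\kappa},\label{g1}\\
\gamma_2(\theta)&=\inf_{(u,I)}\inf_{s\in\cS}\frac{I(s)}{\min_t\sum_is_i\|t-u_i\|^\kappa}\qquad\text{if }\kappa\ge1.\label{g2}
\end{align}
Here the infima run over the tangents whose $u_i$ are not all equal. Formula (\ref{g1}) is immediate, and (\ref{g2}) follows from Lemma \ref{Lconc} in Appendix \ref{apA}.

\begin{thm}\label{T1}
Under (D), the equations
\[
\alpha_1^*(\theta)=\gamma_1(\theta),\qquad\alpha_2^*(\theta)=\gamma_2(\theta)
\]
hold at every $\theta\in\Theta$. Moreover, one estimator $\{T_n\}$ has uniform slope $a$ at $\theta$ for every $\theta\in\Theta$ and every $a\in[0,\gamma_2(\theta))$. One family $\{T_{n,\epsilon}\}$ does the same for every $a\in[0,\gamma_1(\theta))$.
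\end{thm}

No convergence of the R\'enyi entropies is assumed here, because all limit points enter $\gamma_1$ and $\gamma_2$. In the setting of Section \ref{s2} there is essentially one tangent, and Hayashi's inequalities become equations.

\begin{thm}\label{T2}
Let $\Theta$ be an open interval and assume (H).

(a) At every $\theta\in\Theta$,
\[
\alpha_1(\theta)=\oa_1(\theta),\qquad\alpha_2(\theta)=\oa_2(\theta).
\]

(b) Let $K\subset\Theta$ be a compact interval on which the $p_\theta$ are distinct and $I^{1/2}_{g,\theta}>0$. Then $\{p_\theta\,|\,\theta\in K\}$ with $\psi(\theta)=\theta$ satisfies (D), and $\gamma_j=\oa_j$ in the interior of $K$. Hence the estimators of Theorem \ref{T1} attain the two bounds at all these points simultaneously.

(c) Let $\epsilon_n\to+0$ and $ng(\epsilon_n)\to\infty$. For any estimator, the quantity
\[
b(y):=\liminf_{n\to\infty}\frac{-1}{ng(y\epsilon_n)}\log\sup_{|\theta'-\theta|\le y\epsilon_n}p^n_{\theta'}\{|T_n-\theta'|\ge y\epsilon_n\}
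\]
satisfies $b(1)\le\oa_1(\theta)$ and $\inf_{y>0}b(y)\le\oa_2(\theta)$.
\end{thm}

In the situation of (b), the estimators $T_{n,\epsilon_n}$ and $T_n$ give equality in the two inequalities of (c), respectively, however slowly $ng(\epsilon_n)$ grows.

We can now decide when point estimation is strictly harder than interval estimation. The next theorem shows in particular that the second equation of (\ref{pair}) is always redundant.

\begin{thm}\label{T3}
Assume (H) and $I^{1/2}_{g,\theta}>0$. Then $\kappa\le2$, the function $s\mapsto I^s_{g,\theta}$ is differentiable, and
\begin{align}
\alpha_1(\theta)=\alpha_2(\theta)\quad\Longleftrightarrow\quad
\frac{d}{ds}I^s_{g,\theta}\Big|_{s=1/2}=0.\label{crit}
\end{align}
If $\kappa=2$, then $I^s_{g,\theta}=4s(1-s)I^{1/2}_{g,\theta}$ and $\alpha_1(\theta)=\alpha_2(\theta)=4I^{1/2}_{g,\theta}$.
\end{thm}

The special role of $\kappa=2$ is familiar from scale invariant limit experiments \cite{St}. We give a direct proof of what we need.

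\section{Proofs of exact bounds}\label{s4}
For densities $p_0,\dots,p_d$ and $s\in\cS$, write $\sigma:=\min_is_i$ and
\[
J^s:=1-e^{-I^s}=\int\Bigl(\sum_is_ip_i-\prod_ip_i^{s_i}\Bigr),\qquad
\Delta^2:=\int\bigl(\max_i\sqrt{p_i}-\min_i\sqrt{p_i}\bigr)^2.
\]
Then $H(p_i,p_l)\le\Delta$ for all $i,l$, and Lemma \ref{Lcomp} in Appendix \ref{apB} gives
\begin{align}
\sigma^2\Delta^2\le J^s\le\Delta^2.\label{comp}
\end{align}
We use three standard facts \cite{Ro}. A uniformly bounded sequence of concave functions on $\cS$ has a pointwise convergent subsequence. Pointwise convergence of finite concave functions to a finite limit is uniform on compact subsets of $\cS$. Finally, by Helly's theorem, a family of closed balls in $\real^d$ without a common point contains $d+1$ balls, possibly repeated, without a common point.

\subsection{Two lemmas on testing}
The first lemma is a robust form of the likelihood ratios between the $p_i$ and their geometric mean. Bounding a likelihood ratio to make it robust is Huber's idea \cite{Hu}, and tests between Hellinger balls are due to Le Cam and Birg\'e \cite{LC,Bi}. The point here is that the loss in the exponent is an arbitrarily small fraction.

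\begin{lem}\label{Lrob}
For $s\in\cS$ and $\eta\in(0,1)$ there is a constant $C$ with the following property. For any densities $p_0,\dots,p_d$ there are bounded positive measurable functions $f_0,\dots,f_d$ with $\prod_if_i^{s_i}\equiv1$ such that all densities $q_0,\dots,q_d$ satisfy
\[
-\sum_is_i\log\int f_iq_i\ge(1-\eta)J^s(p_0,\dots,p_d)-C\max_iH(p_i,q_i)^2 .
\]
\end{lem}
\begin{proof}
On the compact set $\{z\ge0\,|\,s\cdot z=1\}$, the function $F(z):=1-\prod_iz_i^{s_i}$ is continuous. It is positive except at $\mathbf 1=(1,\dots,1)$, and it is asymptotic to $\frac12\sum_is_i(z_i-1)^2$ as $z\to\mathbf 1$. Treating a small neighbourhood of $\mathbf 1$ and its complement separately, we find $\tau\in(0,1/2]$ such that
\begin{align}
F((1-\tau)z+\tau\mathbf 1)\ge(1-\eta/2)F(z)\label{tau}
\end{align}
on the whole set. Put
\[
\bar p:=\sum_is_ip_i,\quad\tilde p_i:=(1-\tau)p_i+\tau\bar p,\quad G:=\prod_i\tilde p_i^{s_i},\quad f_i:=G/\tilde p_i,
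\]
with $f_i:=1$ where $\bar p=0$. Then $\prod_if_i^{s_i}=1$, and hence $\sum_is_if_i\ge1$. Also $G\le\bar p$, and hence $0<f_i\le1/\tau$. We have
\[
(1-\tau)\sum_is_ip_i(f_i-1)=G-\tau\bar p\sum_is_if_i-(1-\tau)\bar p\le G-\bar p\le0 .
\]
Applying (\ref{tau}) with $z_i=p_i/\bar p$ and integrating, we get
\begin{align}
\sum_is_i\int(f_i-1)p_i\le-(1-\eta/2)J^s.\label{centre}
\end{align}

Both $G$ and $\tilde p_i$ lie between $\min_lp_l$ and $\max_lp_l$, and $p_i\le2\tilde p_i$. Therefore
\[
\int(f_i-1)^2p_i\le2\int(\sqrt{f_i}+1)^2(\sqrt G-\sqrt{\tilde p_i})^2\le\frac{8\Delta^2}{\tau}\le\frac{8J^s}{\tau\sigma^2}.
\]
Let $h:=\max_iH(p_i,q_i)$. The identity $q-p=(\sqrt q-\sqrt p)^2+2\sqrt p(\sqrt q-\sqrt p)$ and the Cauchy--Schwarz inequality yield
\[
\int(f_i-1)(q_i-p_i)\le\frac{h^2}\tau+2h\sqrt{\frac{8J^s}{\tau\sigma^2}}\le\frac\eta2J^s+Ch^2 .
\]
Combine this with (\ref{centre}) and $\log\int f_iq_i\le\int(f_i-1)q_i$.
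\end{proof}

The second lemma replaces the formulas of Chernoff and Hoeffding used in \cite{H06}. It is proved by the usual change of measure; compare \cite{MNW} for fixed hypotheses. Here the hypotheses merge as the sample grows.

\begin{lem}\label{Lconv}
Let the densities $p_0,\dots,p_d$, the numbers $n$ and $\epsilon$, and events $A_0,\dots,A_d$ covering $\Omega^n$ depend on an index $k\to\infty$. Suppose that $\epsilon\to0$, $ng(\epsilon)\to\infty$, and $I^s(p_0,\dots,p_d)/g(\epsilon)\to I(s)<\infty$ for all $s\in\cS$. Then every $x\in\cC(I)$ satisfies
\[
\liminf_{k\to\infty}\max_i\Bigl(x_i+\frac{\log p_i^n(A_i)}{ng(\epsilon)}\Bigr)\ge0 .
\]
\end{lem}
\begin{proof}
Write $g$ for $g(\epsilon)$ and fix $\eta>0$. By (\ref{comp}), $\Delta^2=O(g)$, and $I^s/g$ is bounded uniformly in $s$ for large $k$. Hence
\[
I^s/g-s\cdot x+\eta\sum_i\log s_i
\]
has a maximizer $s=s^{(k)}$, which stays in a compact subset of $\cS$. At this point $I^s/g\le s\cdot x+o(1)$.

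Put $G:=\prod_ip_i^{s_i}$ and $q:=e^{I^s}G$, a density. Where $G>0$, let $z:=\min_lp_l/\max_lp_l$. Then $G\le z^\sigma\max_lp_l$ and $|\log(G/p_i)|\le|\log z|$. As $\sigma$ is bounded away from $0$, we have $z^\sigma\log^2z\le C(1-\sqrt z)^2$ on $(0,1]$. Thus
\begin{align}
\int q\log^2\frac q{p_i}\le2(I^s)^2+2Ce^{I^s}\Delta^2=O(g).\label{var}
\end{align}
The same bounds justify differentiation under the integral sign. With $D(q\|p):=\int q\log(q/p)$, the derivative of $I^s$ in the direction $e_i-e_l$ is $D(q\|p_i)-D(q\|p_l)$. So, at the maximizer, $D(q\|p_i)/g-x_i+\eta/s_i$ does not depend on $i$. Average it with the weights $s_i$ and use $\sum_is_iD(q\|p_i)=I^s$. This gives
\[
D(q\|p_i)/g\le x_i+(d+1)\eta+o(1)\quad\text{for all }i.
\]
By (\ref{var}) and Chebyshev's inequality, the event
\[
E:=\{\log(q^n/p_i^n)\le ng\,(x_i+(d+2)\eta)\text{ for all }i\}
\]
has $q^n(E)\to1$. For large $k$, some $i$ therefore has $q^n(A_i\cap E)\ge1/(2d+2)$. For this $i$,
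$p_i^n(A_i)\ge e^{-ng(x_i+(d+2)\eta)}/(2d+2)$. Since $\eta$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Construction of the estimators}
We combine the functions of Lemma \ref{Lrob} over a net, in the manner of \cite{LC,Bi}. The result is a statistic $L_n(\theta)$ that measures the evidence against $\theta$.

\begin{lem}\label{Lstat}
Under (D), there are statistics $L_n(\theta)\in[1/n,\infty)$, constant in $\theta$ on the cells of a finite non-random partition of $\Theta$ for each $n$, with the following properties.

(a) There is $C_0$ such that $\mathrm E_\theta\,e^{nL_n(\theta)}\le C_0$ for all $n$ and $\theta$.

(b) For rational $s\in\cS$ and rational $\eta\in(0,1/3)$, there is $C$ such that
\[
\sum_is_iL_n(\theta_i)\ge(1-3\eta)J^s(p_{\theta_0},\dots,p_{\theta_d})-\frac Cn
\]
for all $n$, all $\theta_0,\dots,\theta_d\in\Theta$ and all data.
\end{lem}
\begin{proof}
Take a maximal $n^{-1/2}$-separated subset of $\Theta$. By (D), a ball of radius $Rn^{-1/2}$ contains at most $C(1+R)^{\log_2M}$ of its points, with $C$ independent of $n$. In particular the subset is finite. Assigning each $\theta$ to a nearest point of it, we obtain a partition into cells of diameter at most $2n^{-1/2}$.

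Enumerate the rational pairs $(s,\eta)$ by $m=1,2,\dots$. Consider all tuples $\pi=(m,Q_0,\dots,Q_d)$, where $m\le n$ and the $Q_i$ are cells, not necessarily distinct. Given $\pi$, let $(s,\eta)$ be the $m$-th pair. Choose a point of $Q_0\times\dots\times Q_d$ at which $J^s$ is at least $1-\eta$ times its supremum over this product. Let $f_{\pi,0},\dots,f_{\pi,d}$ be the functions that Lemma \ref{Lrob} gives for this point. Define
\begin{align*}
Z_{\pi,i}&:=\sum_{l=1}^n\log f_{\pi,i}(\omega_l)-n\log\sup_{v\in Q_i}\int f_{\pi,i}\,p_v,\\
w_\pi&:=m+\sqrt n\,\mathrm{diam}(Q_0\cup\dots\cup Q_d),\\
nL_n(\theta)&:=\max\Bigl\{1,\ \max_{(\pi,i):\,\theta\in Q_i}(Z_{\pi,i}-w_\pi)\Bigr\}.
\end{align*}

If $\theta\in Q_i$, then $\mathrm E_\theta e^{Z_{\pi,i}}\le1$. For given $\theta$, $m$ and $i$, at most $C^d(1+R)^{d\log_2M}$ tuples have $\theta\in Q_i$ and $w_\pi\le m+R$. Hence the sum of $e^{-w_\pi}$ over all $(\pi,i)$ with $\theta\in Q_i$ is bounded independently of $n$ and $\theta$. This proves (a).

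For (b), let $(s,\eta)$ be the $m$-th pair and write $J:=J^s(p_{\theta_0},\dots,p_{\theta_d})$. If $n<m$, the claim holds with $C=m$, because $J\le1$. Otherwise, take the tuple $\pi$ with this $m$ and with $\theta_i\in Q_i$ for all $i$. The data cancel in $\sum_is_iZ_{\pi,i}$, and Lemma \ref{Lrob} gives
\[
\sum_is_iZ_{\pi,i}\ge(1-\eta)^2nJ-4C .
\]
By (\ref{comp}), $w_\pi\le m+4+\sqrt{nJ}/\sigma\le\eta nJ+C'$. Subtracting, we obtain (b).
\end{proof}

Put $r_n(v):=g^{-1}(L_n(v))>0$. For interval estimation, let $T_{n,\epsilon}$ maximize
\begin{align}
t\mapsto\min\{r_n(v)\,|\,v\in\Theta,\ \|t-\psi(v)\|\ge\epsilon\},\label{Tint}
\end{align}
where $\min\emptyset=\infty$. For point estimation, put
\[
r_*:=\min_vr_n(v),\qquad\Theta_n:=\{v\,|\,r_n(v)\le r_*+\sqrt{r_*}\},
\]
and let $T_n$ minimize
\begin{align}
\Lambda(t):=\sup_{v\in\Theta_n}\frac{\|t-\psi(v)\|}{r_n(v)}.\label{Tpt}
\end{align}
Thus $T_n$ is a weighted centre of the parameters against which there is little evidence.

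The function (\ref{Tint}) depends on $t$ only through the set of cells that meet $\{v\,|\,\|t-\psi(v)\|\ge\epsilon\}$. So finitely many non-random candidates $t$ suffice. The function (\ref{Tpt}) is measurable in the data, and it is finite, convex and coercive in $t$. Hence both estimators can be chosen measurable.

The analysis of these estimators is deterministic, and rests on the next lemma.

\begin{lem}\label{Lseq}
Assume (D) and $\gamma_1(\theta)>0$. Let the sample size $n$ and the data depend arbitrarily on an index $k\to\infty$, and write $r$ for $r_n$. Suppose that $r(\theta_k)\to0$ for some sequence $\theta_k\to\theta$. Below, $\ell>0$ and $v,v',v_i\in\Theta$ also depend on $k$.

(a) Suppose that $\ell\to0$, $ng(\ell)\to\infty$, $(\psi(v_i)-\psi(v_0))/\ell\to u_i$ and $r(v_i)/\ell\to y_i<\infty$ for $i=0,\dots,d$. Then there is a tangent $(u,I)$ at $\theta$ with $(y_0^\kappa,\dots,y_d^\kappa)\in\cC(I)$.

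(b) If $r(v)\to0$ and $r(v')\to0$, then $\|\psi(v)-\psi(v')\|=O(r(v)+r(v'))$.
\end{lem}
\begin{proof}
Since $L_n\ge1/n$, we have $n\to\infty$. If $r(v)\to0$, then Lemma \ref{Lstat}(b) for the tuple $(\theta_k,v,\dots,v)$ and (\ref{comp}) give $H(\theta_k,v)\to0$. So $r(v)\to0$ implies $v\to\theta$.

In (a), it follows that $v_i\to\theta$. By (\ref{rv}), $L_n(v_i)/g(\ell)\to y_i^\kappa$. Lemma \ref{Lstat}(b), with $\eta$ arbitrarily small, gives
\[
\limsup J^s(p_{v_0},\dots,p_{v_d})/g(\ell)\le\sum_is_iy_i^\kappa
\]
for rational $s$. By (\ref{comp}), $J^s=O(g(\ell))$ uniformly on $\cS$, and so $I^s=J^s+o(g(\ell))$. A subsequence of the concave functions $I^s/g(\ell)$ thus converges to a finite concave function $I$. It satisfies $I(s)\le\sum_is_iy_i^\kappa$ for rational $s$, and by continuity for all $s\in\cS$.

If (b) fails, then along a subsequence $\ell:=\|\psi(v)-\psi(v')\|$ satisfies $r(v)+r(v')=o(\ell)$, and $(\psi(v')-\psi(v))/\ell$ converges to a unit vector. The continuity of $\psi$ gives $\ell\to0$. Also $ng(\ell)\ge g(\ell)/L_n(v)\to\infty$. Part (a) for $(v,v',\dots,v')$ gives a tangent with $u_0\ne u_1$ and $0\in\cC(I)$. This contradicts $\gamma_1(\theta)>0$.
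\end{proof}

\subsection{Proofs of the theorems}
\begin{proof}[Proof of Theorem \ref{T1}]
\emph{Upper bounds.} Suppose that (\ref{U}) holds with $a>\gamma_j(\theta)$. Then (\ref{meet}) fails for some tangent $(u,I)$ and some $x\in\cC(I)$, with equal coordinates if $j=1$. By compactness there is $\eta>0$ such that the closed balls with centres $u_i$ and radii $y_i:=(x_i/a)^{1/\kappa}+\eta$ have no common point.

Take the sequences in (\ref{tan}), and choose $n=n_k$ with $ng(\epsilon_k)\to\infty$. For large $k$, the events $A_i:=\{\|T_n-\psi(\theta_{i,k})\|\ge y_i\epsilon_k\}$ cover $\Omega^n$. If $j=1$, the $y_i$ are equal, and $T_n$ means the estimator for the error bar $y_0\epsilon_k$. By (\ref{U}),
\[
\limsup_k\frac{\log p^n_{\theta_{i,k}}(A_i)}{ng(\epsilon_k)}\le-ay_i^\kappa<-x_i\quad\text{for all }i .
\]
This contradicts Lemma \ref{Lconv}.

\emph{Reduction of the lower bounds.} Let $0<a<\gamma_j(\theta)$. Choose $c,\rho>0$ with $a<c^\kappa<\rho^{-\kappa}<\gamma_j(\theta)$, and then $\rho'$ with $\rho<\rho'<1/c$. Let $T$ denote $T_{n,\epsilon}$ if $j=1$, and $T_n$ if $j=2$. We claim that there is $\delta>0$ such that, whenever $\epsilon\le\delta$, $H(\theta',\theta)\le\delta$ and $ng(\epsilon)\ge1/\delta$, all data satisfy
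\begin{align}
r_n(\theta')\le c\epsilon\quad\Longrightarrow\quad\|T-\psi(\theta')\|<\epsilon.\label{claim}
\end{align}
Given the claim, Lemma \ref{Lstat}(a) bounds the error probability by $C_0e^{-ng(c\epsilon)}$. This is at most $C_0e^{-ang(\epsilon)}$ for small $\epsilon$. The range $ng(\epsilon)<1/\delta$ is covered by taking $C\ge e^{a/\delta}$. So (\ref{U}) follows.

If the claim is false, there are sequences $\theta_k\to\theta$, $\epsilon\to0$ and $n$ with $ng(\epsilon)\to\infty$, and data, such that
\begin{align}
r(\theta_k)\le c\epsilon,\qquad\|T-\psi(\theta_k)\|\ge\epsilon.\label{bad}
\end{align}
Lemma \ref{Lseq} applies to these sequences, and we pass to subsequences freely. In the situation of its part (a), the inequality $\rho^{-\kappa}<\gamma_j(\theta)$ provides a point $t$ such that, for all $i$,
\begin{align}
\|t-u_i\|\le\rho\max_ly_l\quad(j=1),\qquad\qquad\|t-u_i\|\le\rho y_i\quad(j=2).\label{t}
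\end{align}

\emph{The case $j=1$.} By (\ref{bad}), the maximum of (\ref{Tint}) is at most $c\epsilon$. So every point of $\real^d$ is at distance at least $\epsilon$ from some $\psi(v)$ with $r(v)\le c\epsilon$. The closed balls of radius $\rho'c\epsilon<\epsilon$ around these points $\psi(v)$ therefore have no common point. By Helly's theorem, the same holds for $d+1$ of them, given by $v_0,\dots,v_d$. By Lemma \ref{Lseq}(b), we may assume that the limits in Lemma \ref{Lseq}(a) exist with $\ell=\epsilon$. Here $y_i\le c$. With $t$ from (\ref{t}), the point $\psi(v_0)+\epsilon t$ lies in all $d+1$ balls for large $k$, a contradiction.

\emph{The case $j=2$.} We first note the following fact. If $\ell\to0$, $ng(\ell)\to\infty$, $r(v)\le\ell$ and $r(v')=o(\ell)$, then
\begin{align}
\|\psi(v)-\psi(v')\|\le(\rho+o(1))\ell.\label{far}
\end{align}
Indeed, $(\psi(v')-\psi(v))/\ell$ is bounded by Lemma \ref{Lseq}(b). Along any subsequence on which it and $r(v)/\ell$ converge, apply (\ref{t}) to $(v,v',\dots,v')$. Since $y_1=0$, we get $t=u_1$, and so $\|u_1-u_0\|\le\rho$.

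Let $\hat v$ minimize $r$. We have $r_*\le c\epsilon\to0$, so $r\to0$ uniformly on $\Theta_n$. Applying Lemma \ref{Lseq}(b) to $\hat v$ and a near maximizer in $\Lambda(\psi(\hat v))$, we get $\Lambda(T)\le\Lambda(\psi(\hat v))=O(1)$.

Suppose that $r_*=o(\epsilon)$ along a subsequence. Then $\|T-\psi(\hat v)\|\le\Lambda(T)r_*=o(\epsilon)$. Also $\|\psi(\theta_k)-\psi(\hat v)\|\le(\rho c+o(1))\epsilon$ by (\ref{far}). As $\rho c<1$, this contradicts (\ref{bad}).

Hence $r_*/\epsilon$ is bounded away from $0$. Then $ng(r_*)\to\infty$. Further, $c\epsilon\le\sqrt{r_*}$ for large $k$, so that $\theta_k\in\Theta_n$. Now (\ref{bad}) gives $\min\Lambda\ge1/c>\rho'$. In other words, the closed balls $B(v)$ with centre $\psi(v)$ and radius $\rho'r(v)$, $v\in\Theta_n$, have no common point. By Helly's theorem, $B(v_0)\cap\dots\cap B(v_d)=\emptyset$ for some $v_i\in\Theta_n$. Number them so that $r(v_0)$ is smallest, and assume $r(v_i)/r(v_0)\to y_i\in[1,\infty]$.

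If $y_i=\infty$, then (\ref{far}) with $\ell=r(v_i)$ shows that $B(v_0)\subset B(v_i)$ for large $k$. We may then replace $v_i$ by $v_0$ without changing the intersection. So we can assume that every $y_i$ is finite. By Lemma \ref{Lseq}(b), we may assume that the limits in Lemma \ref{Lseq}(a) exist with $\ell=r(v_0)$. With $t$ from (\ref{t}), the point $\psi(v_0)+\ell t$ lies in every $B(v_i)$ for large $k$, because $\rho y_i<\rho'y_i$. This contradiction proves (\ref{claim}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Fix $\theta$, write $I(s):=I^s_{g,\theta}$, and identify $s$ with $(s,1-s)\in\cS$. By Lemma \ref{Lcont} in Appendix \ref{apB}, $I^s_{g,\theta}$ is continuous in $\theta$. So (H) implies
\begin{align}
\frac{I^s(p_v\|p_{v'})}{g(v'-v)}\to I(s)\qquad\text{as }v,v'\to\theta\text{ with }v<v'.\label{lim}
\end{align}
By Lemma \ref{Lconc}(c),
\begin{align}
\oa_2(\theta)=\min_{x\in\cC(I)}\bigl(x_0^{1/\kappa}+x_1^{1/\kappa}\bigr)^\kappa.\label{norm}
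\end{align}
Clearly $\oa_1(\theta)$ is the same minimum under the constraint $x_0=x_1$.

Let $a>\oa_j(\theta)$. Then there are $x\in\cC(I)$ and $y_0,y_1>0$ with $y_0+y_1=1$ and $ay_i^\kappa>x_i$, where $y_0=y_1$ if $j=1$. Put $\theta_0:=\theta-y_0\epsilon$ and $\theta_1:=\theta+y_1\epsilon$. The events $A_0:=\{T_n\ge\theta\}$ and $A_1:=\{T_n\le\theta\}$ cover $\Omega^n$, and $A_i$ implies $|T_n-\theta_i|\ge y_i\epsilon$. By (\ref{lim}) and Lemma \ref{Lconv}, there is no sequence of estimators and pairs $(n,\epsilon)$ with $\epsilon\to0$, $ng(\epsilon)\to\infty$ and
\[
p^n_{\theta_i}(A_i)\le e^{-ang(y_i\epsilon)}\qquad(i=0,1).
\]
If $\alpha_j(\theta)>a$, we would get such a sequence by choosing first $\epsilon$ and then a large $n$. Hence $\alpha_j\le\oa_j$. Taking $\epsilon=2\epsilon_n$ for $j=1$ and $\epsilon=\epsilon_n$ for $j=2$ proves (c).

Next we prove (b). Since $H^2=2J^{1/2}$, condition (H) and the continuity of $I^{1/2}_{g,\theta}$ give constants $c_1,c_2>0$ with
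\[
c_1g(|v-v'|)\le H(v,v')^2\le c_2g(|v-v'|)
\]
for all close enough $v,v'\in K$. By compactness and the distinctness of the $p_v$, this extends to all $v,v'\in K$ with other constants. In particular $\psi$ is continuous. A Hellinger ball of radius $2r$ lies in an interval of half-length $\ell\le|K|$ with $g(\ell)\le4r^2/c_1$. Since $\sup_{0<\ell\le|K|}g(\ell/2)/g(\ell)<1$, a fixed number of bisections cuts this interval into pieces of Hellinger diameter at most $r$. Thus (D) holds.

Let $\theta$ be interior to $K$. By (\ref{lim}) and (\ref{rv}), the tangents with $u_0\ne u_1$ are, up to an exchange of the indices, exactly the pairs $(u,(u_1-u_0)^\kappa I)$ with $u_0<u_1$. By scaling and translation it suffices to take $u=(0,1)$. Then (\ref{meet}) says that $a\le(x_0^{1/\kappa}+x_1^{1/\kappa})^\kappa$. So $\gamma_j(\theta)=\oa_j(\theta)$, which proves (b).

It remains to show $\alpha_j(\theta)\ge\oa_j(\theta)$. If $I(1/2)=0$, then $I\equiv0$ by concavity, and there is nothing to prove. Otherwise, by (\ref{lim}) and continuity, a small interval $K$ around $\theta$ satisfies the assumptions of (b). Since (\ref{U}) implies $\alpha_j(\theta)\ge a$, Theorem \ref{T1} completes the proof.
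\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Again write $I(s):=I^s_{g,\theta}$, and put $\xi_t:=\sqrt{p_{\theta+t\epsilon}}$. By (\ref{lim}),
\begin{align}
\|\xi_t-\xi_{t'}\|_2^2/g(\epsilon)\to2I(1/2)|t-t'|^\kappa.\label{helix}
\end{align}
The triangle inequality for $t=0,1,2$ gives $2^{\kappa/2}\le2$, that is, $\kappa\le2$.

We show next that $R(s):=I(s)/(s(1-s))$ is convex. For numbers $p,q>0$, Taylor's formula for $z\mapsto z^s$ gives
\[
\frac{sp+(1-s)q-p^sq^{1-s}}{s(1-s)}=q\int_1^{p/q}\Bigl(\frac pq-z\Bigr)z^{s-2}\,dz .
\]
Whether $p>q$ or $p<q$, this is a positive mixture of the convex functions $s\mapsto z^{s-2}$. If $q=0$ or $p=0$, the left side is $p/(1-s)$ or $q/s$, which is convex too. Integrating and passing to the limit, we see that $R$ is convex. Now $I=s(1-s)R$ is concave, so a jump of its derivative would have to be both nonnegative and nonpositive. Hence $I$ and $R$ are differentiable. Moreover, the three statements ``$I'(1/2)=0$'', ``$I$ is largest at $1/2$'' and ``$R$ is smallest at $1/2$'' are equivalent.

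By Theorem \ref{T2}, we may replace $\alpha_j$ by $\oa_j$ in (\ref{crit}). For $\kappa\le1$ we argue as in \cite{H06}. The case $\kappa=1$ is immediate from (\ref{bars}). If $\kappa<1$, then $N(s)/(s(1-s))$ is the reciprocal of the $\ell^{1/(1-\kappa)}$ norm of $(s,1-s)$. It is continuous on $[0,1]$ and takes its maximum $2^\kappa$ only at $1/2$. So $\oa_2=\oa_1$ exactly when $I$ is largest at $1/2$.

If $1<\kappa\le2$, then
\[
\oa_2=\inf_sR(s)N(s)\le R(1/2)N(1/2)=2^\kappa I(1/2)\le\oa_1 .
\]
Thus $\oa_2=\oa_1$ forces $I'(1/2)=0$. Conversely, let $I'(1/2)=0$. Then the last inequality is an equation, and $R$ is smallest at $1/2$. So is $N$, because it is the $\ell^{1/(\kappa-1)}$ norm of $(s,1-s)$ and $1/(\kappa-1)\ge1$. Hence the first inequality is an equation too. This proves (\ref{crit}).

Finally, let $\kappa=2$ and $\zeta:=\xi_1-\xi_0$. Polarization of (\ref{helix}) gives $\|\xi_t-\xi_0-t\zeta\|_2^2=o(g(\epsilon))$ for each real $t$. Fix a large $t$ and let $E:=\{|\zeta|>2\xi_0/t\}$. Since $\xi_t\ge0$ and $\xi_{-t}\ge0$,
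\[
\frac{t^2}4\int_E\zeta^2\le\int(t|\zeta|-\xi_0)_+^2=o(g(\epsilon)).
\]
On $E$, the integrand $s\xi_0^2+(1-s)\xi_1^2-\xi_0^{2s}\xi_1^{2-2s}$ of $J^s$ lies between $0$ and $\zeta^2$, by Lemma \ref{Lcomp}. Outside $E$, it equals $2s(1-s)\zeta^2(1+O(1/t))$. Letting $\epsilon\to0$ and then $t\to\infty$, we obtain $I(s)=4s(1-s)I(1/2)$. The value of the slopes follows from (\ref{bars}).
\end{proof}

\section{Optimal slopes in location shift families}\label{s5}
\subsection{Slopes for a real parameter}
Let $p_\theta(x)=f(x-\theta)$, where $f$ is a beta, gamma or Weibull density. Suppose that, at distance $x\to+0$ from the left and right ends of its support, $f$ equals $(A_1+o(1))x^{\kappa-1}$ and $(A_2+o(1))x^{\kappa-1}$, respectively. Here $0<\kappa<2$, $A_1+A_2>0$, and $A_2=0$ if the support is a half line. Put $g(\epsilon)=\epsilon^\kappa$ and $\nu:=\kappa-1$. Theorems 1 and 2 of \cite{HR}, with the beta functions written out, state that
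\begin{align}
I^s_{g,\theta}=A_1\phi(s)+A_2\phi(1-s),\qquad
\phi(s):=\frac s\kappa\,\frac{\Gamma(1+\nu-\nu s)\Gamma(1-\nu)}{\Gamma(1-\nu s)}.\label{phi}
\end{align}
Condition (H) then holds by shift invariance. So, by Theorem \ref{T2}, substituting (\ref{phi}) into (\ref{bars}) gives the true values of $\alpha_1$ and $\alpha_2$. The coincidence of the upper bounds in these families was already examined in \cite{H02}. We can now speak of the slopes themselves.

\begin{thm}\label{T4}
In these families, $\alpha_1=\alpha_2$ if and only if $A_1=A_2$, and the common value is then
\begin{align}
\frac{2^\kappa A_1}{\kappa}\cdot\frac{\Gamma(1+\nu/2)\Gamma(1-\nu)}{\Gamma(1-\nu/2)}.\label{sym}
\end{align}
For any $A_1,A_2$ and $\kappa\ne1$,
\begin{align}
\alpha_2>\frac{(A_1^{1/\kappa}+A_2^{1/\kappa})^\kappa}{\kappa}.\label{strict}
\end{align}
\end{thm}
\begin{proof}
Let $\Psi:=\Gamma'/\Gamma$. The logarithmic derivative of $\phi(s)/s$ is
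\begin{align}
\nu\{\Psi(1-\nu s)-\Psi(1+\nu-\nu s)\}.\label{ld}
\end{align}
The identity $\Psi(1+z)-\Psi(1-z)=1/z-\pi\cot\pi z$ gives $\phi'(1/2)/\phi(1/2)=\pi\nu\cot(\pi\nu/2)$, read as $2$ when $\nu=0$. This is positive. The derivative in (\ref{crit}) is $(A_1-A_2)\phi'(1/2)$, so Theorem \ref{T3} gives the first assertion. The value (\ref{sym}) is $2^\kappa I^{1/2}_{g,\theta}$.

For $\nu\ne0$, (\ref{ld}) is negative, because $\Psi$ is strictly increasing. As $\phi(1)=1/\kappa$, we get $\phi(s)>s/\kappa$ on $(0,1)$. Thus $(A_1/\kappa,A_2/\kappa)\notin\cC(I)$. On the other hand, letting $s\to1$ and $s\to0$ shows that every $x\in\cC(I)$ has $x_0\ge A_1/\kappa$ and $x_1\ge A_2/\kappa$. Hence (\ref{strict}) follows from (\ref{norm}).
\end{proof}

The right side of (\ref{strict}) is the slope of the best convex combination of the shifted sample minimum and maximum \cite[Section 5.2]{H06}. So these estimators are never optimal when $\kappa\ne1$. For example, by (\ref{sym}), the optimal slope is about $1.198$ times that of the midrange for the arcsine density ($\kappa=1/2$). The factor is about $1.311$ for the semicircle density ($\kappa=3/2$).

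\subsection{Slopes for a vector parameter}
We show that $d+1$ distributions are really needed in Theorem \ref{T1}. Use the Euclidean norm and $g(\epsilon)=\epsilon$. Let $P\subset\real^d$ be a regular simplex with unit vectors $z_0,\dots,z_d$ as vertices. Then $\sum_lz_l=0$ and $P=\{y\,|\,y\cdot z_l\ge-1/d\text{ for all }l\}$. Let $p_\theta$ be uniform on $P+\theta$, where $\theta$ ranges over a closed ball, and let $\psi(\theta)=\theta$. Put
\[
\lambda(u):=\frac d{d+1}\sum_l\max_iu_i\cdot z_l .
\]
When $\lambda(u)<1$, the set $\bigcap_i(P+u_i)$ is a translate of $(1-\lambda(u))P$. So $I^s(p_{u_0},\dots,p_{u_d})=-d\log(1-\lambda(u))$ for all $s$. It follows that $H(\theta,\theta')^2$ is comparable to $\|\theta-\theta'\|$, and (D) holds. At an interior point, the tangents are the pairs $(u,I)$ with $I\equiv d\,\lambda(u)$. As $I$ is constant,
\[
\gamma_1=\gamma_2=d\inf_u\frac{\lambda(u)}{\rad(u)}.
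\]
The points $u_i$ lie in a translate of $-\lambda(u)P$, so $\rad(u)\le\lambda(u)$. Equality holds for $u_i=-z_i$. Therefore
\[
\alpha_1^*=\alpha_2^*=d .
\]

If $\rad(u)=\lambda(u)>0$, the smallest ball containing the $u_i$ is the circumscribed ball of that translate. Its centre lies in the convex hull of the $u_i$ on its boundary, so all $d+1$ vertices occur among the $u_i$. By compactness, tuples with at most $d$ distinct points give an infimum strictly larger than $d$. For two points, the diameter $\sqrt{2(d+1)/d}$ of $P$ shows that the infimum is $d\sqrt{2d/(d+1)}$.

\section{Conclusion}
We have shown that both of Hayashi's upper bounds are the exact optimal slopes, and that they differ precisely when the limit of the R\'enyi entropy has a nonzero derivative at $s=1/2$. The same constants govern error bounds that are uniform in the sample size. For a vector parameter, the optimal slopes are determined by tuples of $d+1$ distributions.

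Building estimators from tests over a net goes back to Le Cam \cite{LC} and Birg\'e \cite{Bi}. Obtaining one estimator for many confidence levels by intersecting confidence sets is an idea of Lepski's type, used for means by Devroye, Lerasle, Lugosi and Oliveira \cite{DLLO}. In their usual forms, both devices lose a constant factor in the exponent. Lemma \ref{Lstat} and the weighted centre (\ref{Tpt}) remove these losses.

Our estimators are not designed for computation, and the proof does not give explicit values of $C$ and $\delta$ in (\ref{U}). A simple estimator attaining $\oa_2$ in the beta and gamma families would be of practical interest.

\appendix
\section{Concave functions on the simplex}\label{apA}
\begin{lem}\label{Lconc}
Let $I:\cS\to[0,\infty)$ be concave.

(a) For $s\in\cS$, $\min_{x\in\cC(I)}s\cdot x=I(s)$.

(b) Let $\kappa\ge1$ and $V(s):=\min_t\sum_is_i\|t-u_i\|^\kappa$. Then (\ref{meet}) holds for all $x\in\cC(I)$ if and only if $aV\le I$ on $\cS$.

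(c) For $d=1$ and $I(s)=I^s_{g,\theta}$, equation (\ref{norm}) holds.
\end{lem}
Parts (a) and (c) for $d=1$ are essentially contained in the proof of Theorem 2 in \cite{H06}.
\begin{proof}
A supporting affine function of $I$ at $s$ has the form $s'\mapsto s'\cdot x$. It dominates $I\ge0$ on $\cS$, so $x\ge0$ and $x\in\cC(I)$. This gives (a).

For $\kappa\ge1$, the function $\|t-u_i\|^\kappa$ is convex in $t$, and all minima over $t$ may be restricted to one large ball. The minimax theorem and the continuity of $V$ on the closed simplex give
\[
\min_t\max_i(a\|t-u_i\|^\kappa-x_i)=\sup_{s\in\cS}(aV(s)-s\cdot x).
\]
Together with (a), this gives (b).

For (c), take $u=(0,1)$, so that (\ref{meet}) reads $a\le(x_0^{1/\kappa}+x_1^{1/\kappa})^\kappa$. If $\kappa>1$, then $V(s)=s(1-s)/N(s)$, and (b) applies. If $\kappa=1$, use (a) at $s=1/2$. If $\kappa<1$, the right side of (\ref{norm}) is the $\ell^{1/\kappa}$ distance from $0$ to $\cC(I)$. This set is convex and is closed under increasing the coordinates. By separation, the distance is the supremum over $0\le s\le1$ of
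\[
\inf_{x\in\cC(I)}(sx_0+(1-s)x_1)\big/\|(s,1-s)\|_{1/(1-\kappa)}.
\]
The numerator is concave in $s$, so the end points may be omitted. For $0<s<1$, the numerator is $I(s)$ by (a), and the denominator is $s(1-s)/N(s)$.
\end{proof}

\section{Further lemmas}\label{apB}
\begin{lem}\label{Lcomp}
Let $s\in\cS$, and let $p_0,\dots,p_d\ge0$ be numbers with minimum $a$ and maximum $b$. Then
\[
\sigma^2(\sqrt b-\sqrt a)^2\le\sum_is_ip_i-\prod_ip_i^{s_i}\le(\sqrt b-\sqrt a)^2 .
\]
\end{lem}
\begin{proof}
Since $\prod_ip_i^{s_i}\le(\sum_is_i\sqrt{p_i})^2$, the middle term is at least $\sum_{i<l}s_is_l(\sqrt{p_i}-\sqrt{p_l})^2$. This gives the first inequality. The second is clear if $a=0$. Otherwise, write $p_i=a^{t_i}b^{1-t_i}\le t_ia+(1-t_i)b$ with $t_i\in[0,1]$, and put $t:=\sum_is_it_i$. The middle term is at most $\chi(t):=ta+(1-t)b-a^tb^{1-t}$. As $\chi\ge0$, we have $\chi(t)\le\chi(t)+\chi(1-t)\le a+b-2\sqrt{ab}$.
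\end{proof}

The last lemma shows that no continuity has to be added to (H). Its proof is the reflection argument known from the study of symmetrically continuous functions.

\begin{lem}\label{Lcont}
Under (H), $I^s_{g,\theta}$ is continuous in $\theta$ for each $s\in(0,1)$.
\end{lem}
\begin{proof}
Since $H^2\le2I^{1/2}$, we have $H(c-t,c+t)\to0$ as $t\to0$ for every $c\in\Theta$. By Baire's theorem, each compact subinterval of $\Theta$ contains an open interval $U$ in which $E:=\{c\in U\,|\,I^{1/2}_{g,c}\le B\}$ is dense for some $B$. By uniform convergence,
\[
H(c-t,c+t)\le\varpi(|t|):=\sqrt{2(B+1)g(2|t|)}
\]
for all $c\in E$ and $|t|\le t_0$, with some $t_0>0$.

Let $x<y$ be points of $U$ with $2(y-x)\le t_0$. Choose $c,c'\in E\cap(x,y)$ such that $h:=2(c'-c)$ is arbitrarily close to $(y-x)/2$. Reflection in $c$ and then in $c'$ moves $x$ to $x+h$. The opposite order moves $y$ to $y-h$. Each of these four reflections moves the point by at most $\varpi(2(y-x))$ in the metric $H$. The points $x+h$ and $y-h$ are symmetric about $(x+y)/2$ and arbitrarily close to it. Hence $H(x,y)\le4\varpi(2(y-x))$.

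Thus $\theta\mapsto p_\theta$ is continuous in $H$, and so in $L^1$, on a dense open set $O$. Given $\theta$, there are arbitrarily small $\epsilon$ with $\theta\pm\epsilon/2\in O$. By H\"older's inequality, $\int p^sq^{1-s}$ is $L^1$-continuous in $(p,q)$. So, for these $\epsilon$, the quotient in (H) is continuous at $\theta$. Its locally uniform limit is then continuous at $\theta$ as well.
\end{proof}

\end{document}
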